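# SLOPE with normal scores dominates ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Weng and Maleki asked whether SLOPE outperforms bridge regression, and showed that in large noise SLOPE with weights of comparable size loses to the ridge estimator. We prove that one fixed weight sequence, the normal scores $\lambda_i=\Phi^{-1}(1-i/(2p))$, reverses this comparison. For every signal of bounded power, every noise level and every right-rotationally invariant design with bounded spectrum, the mean square error (MSE) of SLOPE with these weights is asymptotically at most that of optimally tuned ridge regression. It is strictly smaller unless the symmetrized empirical distribution of the signal is asymptotically Gaussian. The tuning parameter is an explicit function of the ridge fit. The result follows from an exact formula: SLOPE has the MSE that ridge would have on a signal of smaller power. We also prove two converses. Normal scores are asymptotically the only weights that dominate ridge, and for $q\in(1,\infty)\setminus\{2\}$ no weights dominate the $\ell_q$ bridge estimator.

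*Keywords:* bridge regression, Chernoff–Savage theorem, mean square error, normal scores, ridge, SLOPE.

## 1 Introduction

Consider the estimation of $x\in\mathbb R^p$ from
$$y=Ax+z,\tag{1}$$
where $A\in\mathbb R^{n\times p}$ is the design and the noise $z$ has independent entries of variance $\sigma^2$. Given weights $\lambda_1\ge\dots\ge\lambda_p\ge0$, not all zero, the SLOPE estimator [5] is
$$\hat x(\gamma)\in\arg\min_b\ \tfrac12\|y-Ab\|^2+\gamma\|b\|_\lambda,\qquad \|b\|_\lambda=\sum_{i=1}^p\lambda_i|b|_{(i)}.\tag{2}$$
Its appeal is that one choice of weights adapts to unknown sparsity [3, 18]. The classical competitors are the bridge estimators, with penalty $\sum_i|b_i|^q$. They include LASSO ($q=1$) and the ridge estimator $\hat x_R(\kappa)=(A^\top A+\kappa I)^{-1}A^\top y$.

Wang, Weng and Maleki [23] compared the two families when $n$ is proportional to $p$. In low noise they found LASSO to be the best SLOPE estimator for sparse signals without ties. In large noise they found ridge to be better than every SLOPE estimator in their class. This suggests that adaptation to sparsity must be paid for when the signal is weak.

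We show that, with the right weights, there is no such price. The weights are the *normal scores*
$$\lambda^*_i=\Phi^{-1}\Big(1-\frac{i}{2p}\Big),\qquad i=1,\dots,p,\tag{3}$$
that is, the Benjamini–Hochberg sequence of [5] at nominal level one. Our contributions are as follows.

1. We determine the denoising risk of this SLOPE estimator for thresholds up to the noise level. The root MSE is given to within $O(\sqrt{\log\log p/p})$, uniformly over all of $\mathbb R^p$.
2. In model (1), we show that its MSE equals that of ridge at a reduced *effective signal power*. It is therefore never worse than optimally tuned ridge, and it is strictly better for every non-Gaussian signal. For sparse signals the gain is an unbounded factor.
3. We answer the question of [23] in its uniform form. A signal-independent weight sequence that never loses to the $\ell_q$ estimator, $1\le q<\infty$, exists if and only if $q\in\{1,2\}$. For $q=2$ it is essentially unique.

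***Related Works.*** The limiting MSE of SLOPE under i.i.d. Gaussian designs was characterized in [6, 7, 14, 23]. Hu and Lu [14] showed that the proximal operator is asymptotically a scalar map, obtained by subtracting matched quantiles and then pooling where monotonicity fails. Celentano [7] explained this by optimal transport. Hu and Lu also derived optimal weights for a known signal distribution, and observed numerically that Benjamini–Hochberg weights are nearly optimal at low signal-to-noise ratio. Zhang and Bu [25] search for weights numerically. In [14, 25] the weights are fitted to the signal. Ours are the same for all signals.

Lower bounds for convex penalties are given in [8] and, for rotationally invariant designs, in [21]. Exact risks under such designs are obtained for separable penalties in [12, 15, 21]. Our penalty is neither separable nor strongly convex, so we give a direct proof. It borrows the divergence-free iteration and the Haar conditioning of [16, 17, 19], and the idea of approaching the minimizer by an iteration from [2].

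Our main theorem is a counterpart, for penalties, of the theorem of Chernoff and Savage [9] that the normal-scores test is never less efficient than the $t$-test. The quantity that governs the risk of SLOPE turns out to be the efficacy of that test, and we bound it by the Jensen argument of Gastwirth and Wolff [11].

***Notations.*** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|b|_\downarrow=(|b|_{(1)},\dots,|b|_{(p)})$ for the magnitudes in decreasing order. For a random vector, $\|b\|_{\mathcal L_2}=(\mathbb E\|b\|^2/p)^{1/2}$. Scalar functions act on vectors coordinatewise. Throughout, $Z\sim\mathcal N(0,1)$ has cdf $\Phi$ and density $\phi$, $h\sim\mathcal N(0,I_p)$, and $W_2$ is the Wasserstein distance. We write $a\approx b$ if $\|a-b\|=o_P(\sqrt p)$, and "w.h.p." means with probability tending to one. The proximal operator is
$$\eta(r;\theta)=\arg\min_b\tfrac12\|r-b\|^2+\theta\|b\|_\lambda .$$

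Section 2 states the results, Section 3 discusses their scope, and Section 4 contains the proofs.

## 2 Main Results

We consider an arbitrary sequence of problems with $p\to\infty$. A constant $K$ is fixed, and $c,C>0$ denote constants that depend only on $K$.

**Assumption 1** (Rotationally invariant design). $A=A_0U$, where $U$ is Haar distributed on the orthogonal group and $A_0$ is deterministic. Moreover $n\le Kp$, $\|A\|^2\le K$, and $\bar s:=\operatorname{tr}(A^\top A)/p\ge1/K$.

**Assumption 2** (Noise). The $z_i$ are independent of each other and of $A$, with mean zero, variance $\sigma^2\in[1/K,K]$, and $\mathbb Ez_i^4\le K$.

**Assumption 3** (Bounded power). $x$ is deterministic and $v_0:=\|x\|^2/p\le K$.

**Assumption 4** (Normal scores). $V_\lambda:=\mathbb E\||h|_\downarrow-\lambda\|^2=o(p)$.

By conditioning on $A_0$, Assumption 1 covers the design with i.i.d. $\mathcal N(0,1/n)$ entries for any limit of $n/p$ in $(0,\infty)$. The matrix $A^\top A$ may be singular. Assumption 3 requires neither sparsity nor a limiting distribution. Since the sequence of signals is arbitrary, the $o_P(1)$ terms below are uniform over the signals allowed. The weights (3) satisfy Assumption 4 with $V_{\lambda^*}=O(\log\log p)$; see Lemma 5.

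### 2.1 The denoising risk and the effective power

Let $X$ be a uniformly chosen coordinate of $x$, multiplied by an independent random sign. For $\tau>0$ put $Y=X+\tau Z$, and define
$$T(r)=\Phi^{-1}\big(\mathbb P(Y\le r)\big),\qquad J(\tau)=\mathbb E\,T'(Y),\qquad P(\tau)=\frac1{J(\tau)^2}-\tau^2 .\tag{4}$$
The map $T$ is odd, smooth and increasing, and $T(Y)\sim\mathcal N(0,1)$. We call $P(\tau)$ the *effective power* of $x$. Let $I(\tau)$ be the mutual information of $X$ and $Y$. We measure non-Gaussianity by
$$\omega(\tau)=\min_{a\ge0}W_2^2\big(\mathrm{law}(X+\tau Z),\mathcal N(0,a^2)\big),\qquad\tau\ge0 .$$

The first two results need none of the assumptions.

**Theorem 1.** *For all $p$, all weights $\lambda$, all $x\in\mathbb R^p$, $\tau>0$ and $0\le\theta\le\tau$,*
$$\Big|\,\|\eta(x+\tau h;\theta)-x\|_{\mathcal L_2}-\sqrt{\tau^2-2\tau^2\theta J(\tau)+\theta^2}\,\Big|\le\theta\sqrt{V_\lambda/p}.\tag{5}$$

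**Proposition 1.** *For all $x\in\mathbb R^p$ and $\tau>0$ the following hold.*

*(i) $0<T'\le1/\tau$, and $P$ is continuous on $(0,\infty)$.*

*(ii) $0\le P(\tau)\le\tau^2(e^{2I(\tau)}-1)\le v_0-\omega(\tau)$.*

*(iii) Let $M(\epsilon)=\epsilon\big(2+\sqrt{2\log(1/\epsilon)}\big)^2$. For $1\le k<p$,*
$$\frac{P(\tau)}{\tau^2+P(\tau)}\le2\big(1-\tau J(\tau)\big)\le M(k/p)+\frac1{p\tau^2}\sum_{i>k}|x|_{(i)}^2 .$$

Both are proved in Section 4.1.

**Remark 1.** The quadratic in (5) is minimized at $\theta=\tau^2J\le\tau$, where it equals $\tau^2P/(\tau^2+P)$. The best linear shrinkage rule has risk $\tau^2v_0/(\tau^2+v_0)$. Thus SLOPE replaces the power $v_0$ by the smaller number $P$.

**Remark 2.** Take the weights (3) and $\theta=\tau$, which requires no tuning. By (5) and part (iii), the total risk over $k$-sparse vectors is at most $(2+o(1))\tau^2k\log(p/k)$ when $k/p\to0$. This is the exact minimax constant, obtained in [18] for nominal levels below one.

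### 2.2 The exact MSE in regression

Let $S$ be a uniformly chosen eigenvalue of $A^\top A$. For $v\ge0$ and $\kappa>0$ define
$$m(\kappa)=\mathbb E_S\frac{\kappa}{S+\kappa},\qquad R(v,\kappa)=\mathbb E_S\frac{\kappa^2v+\sigma^2S}{(S+\kappa)^2},$$
$$\Gamma(v,\kappa)^2=\kappa^2\,\mathbb E_S\frac{vS^2+\sigma^2S}{(S+\kappa)^2},\qquad\tau(v,\kappa)^2=\frac{R(v,\kappa)-m(\kappa)^2v}{(1-m(\kappa))^2}.$$
These functions describe ridge regression. For $\kappa\in[1/K,K]$,
$$\tfrac1p\|\hat x_R(\kappa)-x\|^2=R(v_0,\kappa)+o_P(1),\qquad\tfrac{\kappa}{\sqrt p}\|\hat x_R(\kappa)\|=\Gamma(v_0,\kappa)+o_P(1).\tag{6}$$
Moreover,
$$\partial_\kappa R(v,\kappa)=2(\kappa v-\sigma^2)\,\mathbb E_S\frac{S}{(S+\kappa)^3},\tag{7}$$
so the optimal ridge parameter is $\sigma^2/v_0$.

**Theorem 2.** *Let Assumptions 1–4 hold. Suppose that $\kappa\in[1/K,K]$ and $v\in[0,\sigma^2/\kappa]$ satisfy*
$$v=P\big(\tau(v,\kappa)\big).\tag{8}$$
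*If $\hat\gamma=\Gamma(v,\kappa)+o_P(1)$, then every minimizer in (2) satisfies*
$$\tfrac1p\|\hat x(\hat\gamma)-x\|^2=R(v,\kappa)+o_P(1).$$

The proof is in Section 4.2.

### 2.3 SLOPE dominates ridge

The following is our main result.

**Theorem 3.** *Let Assumptions 1–4 hold. Let $\kappa_0\in[1/K,K]$ satisfy $\kappa_0v_0\le\sigma^2$; the optimal ridge parameter is the case of equality. Set*
$$\hat\gamma=\kappa_0\|\hat x_R(\kappa_0)\|/\sqrt p .$$
*Then*
$$\tfrac1p\|\hat x(\hat\gamma)-x\|^2\le\tfrac1p\|\hat x_R(\kappa_0)-x\|^2-c\,\omega(C)+o_P(1).\tag{9}$$
*Along any subsequence, the gain $\omega(C)$ tends to zero if and only if $\omega(0)$ does.*

For sparse signals the gain can be arbitrarily large.

**Corollary 1.** *Let Assumptions 1–4 hold. Suppose that $x$ has at most $k$ non-zero entries, that $\epsilon=k/p$ is bounded away from zero, and that $\|A\|^2M(\epsilon)\le\bar s/2$. Then for some deterministic $\gamma$,*
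$$\tfrac1p\|\hat x(\gamma)-x\|^2\le\frac{\sigma^2M(\epsilon)}{\bar s-\|A\|^2M(\epsilon)}+o_P(1).$$

The proofs are in Section 4.3.

**Remark 3.** When $\bar s=1$ and $\epsilon\to0$, the bound in Corollary 1 is $(2+o(1))\sigma^2\epsilon\log(1/\epsilon)$. The MSE of ridge does not depend on $\epsilon$.

**Remark 4.** The value $\hat\gamma$ is read off the ridge fit, so no second search over tuning parameters is needed. One may also replace $\kappa_0$ by any consistent estimate, since this changes $\hat\gamma$ by $o_P(1)$. For example, suppose that $\sigma$ is known and $v_0$ is bounded below. Then $\sigma^2\operatorname{tr}(A^\top A)/(\|y\|^2-n\sigma^2)$ consistently estimates the optimal $\kappa_0$.

**Remark 5.** The Gaussian exception is unavoidable, because ridge is the posterior mean for a Gaussian signal in Gaussian noise. This also underlies its asymptotic minimaxity over spheres [10].

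**Remark 6.** Theorem 3 is consistent with the large noise theorem of [23]. That result assumes that $p\lambda_1^2/\|\lambda\|^2$ is bounded, whereas for (3) this ratio grows like $2\log p$.

The ranking of the estimators is nevertheless reversed. Consider the i.i.d. Gaussian design and a fixed, bounded, non-zero limiting signal distribution. By [24], the optimally tuned $\ell_q$ estimator with $q>1$ has limiting MSE $v_0-c_qv_0^2/\sigma^2+o(\sigma^{-2})$ as $\sigma\to\infty$, and $c_q<c_2$ for $q\neq2$. Hence, for each $q>1$, SLOPE with normal scores is *strictly better* than the $\ell_q$ estimator at all sufficiently large noise levels.

### 2.4 Other weights and other bridge estimators

Constant weights reproduce LASSO, and normal scores dominate ridge. The next theorem shows that the second choice is forced, and that no further bridge estimator can be dominated.

**Theorem 4.** *Let $\lambda=\lambda^{(p)}$ be any deterministic sequence of weights.*

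*(i) Let Assumption 1 hold, and let $x\sim\mathcal N(0,vI_p)$, $z\sim\mathcal N(0,\sigma^2I_n)$ and $A$ be independent, with $v,\sigma>0$ fixed. Suppose that a SLOPE estimate $\hat x(\hat\gamma)$, computed from $(A,y)$ with any tuning rule, satisfies*
$$\|\hat x(\hat\gamma)-x\|^2\le\|\hat x_R(\sigma^2/v)-x\|^2+o_P(p).$$
*Then $\big\|\lambda/\|\lambda\|_1-\lambda^*/\|\lambda^*\|_1\big\|_1\to0$.*

*(ii) Let $q\in(1,\infty)\setminus\{2\}$. Consider the orthogonal design model $y=x+\sigma h$, where the $x_i$ are i.i.d. with law $\pi$. Let $r_q(\pi,\sigma)$ be the risk per coordinate of the optimally tuned $\ell_q$ estimator. There exist $\sigma>0$ and a law $\pi$ with all moments finite such that*
$$\limsup_{p\to\infty}\ \inf_{\gamma>0}\|\eta(y;\gamma)-x\|_{\mathcal L_2}^2>r_q(\pi,\sigma).$$

The proof is in Section 4.4.

## 3 Discussions

A single polyhedral norm improves on the quadratic penalty for every non-Gaussian signal, and it retains the sharp sparse guarantees that motivated SLOPE. Two questions remain.

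1. Some condition on the design is necessary. Let $A$ be diagonal, with half of its diagonal entries equal to 1 and half equal to 2. For a Gaussian signal, the coordinates of the ridge estimate follow a non-trivial scale mixture of normals. The proof of Theorem 4(i) then forces the weights to follow the quantiles of this mixture. So no weights dominate ridge for all designs. We do not know whether (9) holds for stationary correlated designs with i.i.d. symmetric signals.
2. Theorem 1 is non-asymptotic, while Theorems 2 and 3 come without a rate. It would be useful to know whether the error $\sqrt{\log\log p/p}$ persists in regression.

## 4 Proof

Sections 4.1–4.4 prove the results in order. Properties of the sorted $\ell_1$ norm are collected in Section 4.5, and the standard facts (R1)–(R5) in Section 4.6.

For $r\in\mathbb R^p$ with distinct non-zero magnitudes, let $\lambda[r]$ be the signed permutation of $\lambda$ with the same signs and ordering as $r$. If $\varphi$ is odd and non-decreasing, then $\langle\lambda[r],\varphi(r)\rangle=\|\varphi(r)\|_\lambda$. Also $\langle\lambda[r],b\rangle\le\|b\|_\lambda$ for all $b$. Hence
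$$\lambda[r]\ \text{is a subgradient of}\ \|\cdot\|_\lambda\ \text{at}\ \varphi(r).\tag{10}$$

### 4.1 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $f$ be the density of $Y$, so that $T'=f/\phi(T)$.

***Part (i).*** The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave, since $\mathcal I''=-1/\mathcal I$. By Jensen's inequality,
$$\tau f(r)=\mathbb E\,\mathcal I\Big(\Phi\Big(\frac{r-X}{\tau}\Big)\Big)\le\mathcal I\big(\mathbb P(Y\le r)\big)=\phi(T(r)).$$
Thus $T'\le1/\tau$; this is the reverse isoperimetric bound of [1]. The continuity of $J$, and hence of $P$, follows by dominated convergence.

***Part (ii).*** Part (i) gives $J\le1/\tau$, so $P\ge0$. The quantity
$$-\mathbb E\log T'(Y)=-\mathbb E\log f(Y)+\mathbb E\log\phi(Z)$$
is the entropy of $Y$ minus that of $Z$. It therefore equals $I+\log\tau$. Two applications of Jensen's inequality and an integration by parts give
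$$\frac1J\le\tau e^{I}\le\mathbb E\frac1{T'(Y)}=\int\phi(T(r))\,dr=\mathbb E[YT(Y)].$$
Monotone couplings are optimal on the line, so
$$\omega(\tau)=\min_{a\ge0}\mathbb E(Y-aT(Y))^2=\tau^2+v_0-(\mathbb E[YT(Y)])^2 .$$
The two displays prove (ii).

***Part (iii).*** The first inequality is $1-\tau^2J^2\le2(1-\tau J)$. By Stein's identity,
$$2(1-\tau J)=\mathbb E(Z-T(Y))^2 .$$
Let $\mathcal E$ be the event that the coordinate defining $X$ is among the $k$ largest in magnitude. Put $\epsilon=k/p$ and $\ell=\sqrt{2\log(1/\epsilon)}$.

Given $X=a$, the variable $T(Y)$ is increasing in $Z$. By (R3) and the invariance of relative entropy under $T$,
$$\mathbb E[(Z-T(Y))^2\mid X=a]\le2\,\mathrm{KL}\big(\mathcal N(a,\tau^2)\,\|\,f\big).$$
Let $f_0$ be the density of $Y$ given $\mathcal E^c$, so that $f\ge(1-\epsilon)f_0$. Among densities $g$, the choice $g=f_0$ minimizes $\mathbb E[\mathrm{KL}(\mathcal N(X,\tau^2)\|g)\mid\mathcal E^c]$. Comparing with $g=\mathcal N(0,\tau^2)$, we obtain
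$$\mathbb E[(Z-T(Y))^2;\mathcal E^c]\le\frac{\mathbb E[X^2;\mathcal E^c]}{\tau^2}+2(1-\epsilon)\log\frac1{1-\epsilon}\le\frac1{p\tau^2}\sum_{i>k}|x|_{(i)}^2+2\epsilon .$$

Given $\mathcal E$, the density of $T(Y)$ is at most $\phi/\epsilon$. Hence (R3) gives $\mathbb E[T(Y)^2\mid\mathcal E]\le(1+\ell)^2$. Since $\mathbb E[ZT(Y)\mid\mathcal E]\ge0$, the event $\mathcal E$ contributes at most $\epsilon(1+(1+\ell)^2)$. Finally, $3+(1+\ell)^2\le(2+\ell)^2$. ∎

*Proof of Theorem 1.* Put $r=x+\tau h$ and $b=r-\theta T(r)$. By Proposition 1(i), the map $s\mapsto s-\theta T(s)$ is odd and non-decreasing. So (10) gives $b=\eta(b+\theta\lambda[r];\theta)$. Since $\eta$ is non-expansive,
$$\|\eta(r;\theta)-b\|\le\theta\|T(r)-\lambda[r]\|=\theta\,\||T(r)|_\downarrow-\lambda\| .$$
The variables $|T(r_i)|$ are independent, and the average of their laws is the law of $|Z|$. Lemma 4 therefore gives
$$\mathbb E\|T(r)-\lambda[r]\|^2\le V_\lambda.\tag{11}$$
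By Stein's identity, and because $T'$ and $T^2$ are even,
$$\|b-x\|_{\mathcal L_2}^2=\|\tau h-\theta T(r)\|^2_{\mathcal L_2}=\tau^2-2\tau^2\theta J+\theta^2 .$$
The triangle inequality yields (5). ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Sketch of the proof

We look for a solution of the form $x^\circ=r-\theta T(r)$, where $r=x+d$ and $d$ is Gaussian. Up to the error (11), the optimality condition for (2) becomes a fixed point equation for $d$. In Sections 4.2.2–4.2.4 we solve it approximately by an iteration that at least halves the squared error at each step. In Section 4.2.5 we show that every minimizer is close to $x^\circ$. The reason is that the directions in which the penalty is nearly flat form a set of small Gaussian width.

It suffices to prove, for each fixed accuracy, that every subsequence has a further subsequence along which this accuracy is attained w.h.p. We may therefore pass to subsequences finitely many times.

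#### 4.2.2 Two maps

By absorbing a rotation into $U$, we may assume that $D=A_0^\top A_0$ is diagonal. Put
$$G=A^\top A=U^\top DU,\qquad\zeta=A_0^\top z=UA^\top z .$$
Write $m=m(\kappa)$, $\tau=\tau(v,\kappa)$, $R=R(v,\kappa)$ and $\gamma=\Gamma(v,\kappa)$. By (8), $J=J(\tau)=(\tau^2+v)^{-1/2}$.

The definitions give $\gamma^2/\kappa^2=R+(1-2m)v=(1-m)^2(\tau^2+v)$. The condition $\kappa v\le\sigma^2$ gives $R\ge mv$, and hence $\tau^2\ge mv/(1-m)$. Therefore
$$\gamma=\kappa(1-m)/J,\qquad\tau J\ge\sqrt m.\tag{12}$$
We also have $m\ge\kappa/(K+\kappa)$, $1-m\ge\bar s/(K+\kappa)$ and $\tau^2\ge\sigma^2\bar s/(K+\kappa)^2$. It follows that $m$, $1-m$, $\tau$, $J$ and $\gamma$ all lie in $[c,C]$.

Define
$$F(d)=\frac{T(x+d)}{J}-d,\qquad L(b)=Bb+\frac{(D+\kappa)^{-1}\zeta}{1-m},\qquad B=\frac{m-\kappa(D+\kappa)^{-1}}{1-m}.$$
Both maps are $C$-Lipschitz, and $\operatorname{tr}B=0$.

**Lemma 1.** *Let the pairs $(d_i,d_i')$ be i.i.d. centered Gaussian, with both variances equal to $\tau^2$. Let $b\sim\mathcal N(0,vI_p)$ be independent of $z$. Then*
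$$\mathbb E\operatorname{div}F(d)=0,\qquad\|F(d)\|^2_{\mathcal L_2}=v,\qquad\|L(b)\|^2_{\mathcal L_2}=\tau^2,\qquad\mathbb E\langle L(b),\zeta\rangle=p\sigma^2,$$
*and*
$$\frac{\operatorname{tr}B^2}{p}\,\|F(d)-F(d')\|_{\mathcal L_2}^2\le\frac12\|d-d'\|_{\mathcal L_2}^2.\tag{13}$$

*Proof.* The first identity is the definition of $J$. Stein's identity gives $\|F(d)\|_{\mathcal L_2}^2=J^{-2}-\tau^2=v$. The next two identities follow from $\mathbb E\zeta\zeta^\top=\sigma^2D$.

The variable $\kappa/(S+\kappa)$ lies in $[0,1]$ and has mean $m$. Its variance is at most $m(1-m)$, so $\operatorname{tr}B^2/p\le m/(1-m)$. By Proposition 1(i) and (12),
$$\frac1p\sum_i\mathbb E\,F_i'(d_i)^2=\frac{\mathbb E\,T'(Y)^2}{J^2}-1\le\frac1{\tau J}-1\le\frac{1-\sqrt m}{\sqrt m}.$$
The product of these two bounds is $\sqrt m/(1+\sqrt m)\le1/2$. Now (13) follows from (R4). ∎

#### 4.2.3 A Gaussian representation

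We reveal $U$ on a growing subspace of bounded dimension. At each stage we have vectors $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_l$. We also have independent $\mathcal N(0,I_p)$ vectors $g_1,\dots,g_k$ and $h_0,\dots,h_l$, which are independent of $z$.

In this subsection, linear combinations have deterministic coefficients that are bounded in $p$. Let $\mathcal G$ and $\mathcal H$ be the sets of linear combinations of the $g_i$ and of the $h_j$, respectively. Their elements have i.i.d. Gaussian coordinates, and $\operatorname{Var}$ and $\operatorname{Cov}$ refer to one coordinate. We use two classes of vectors.

- A vector has *signal type* if it is a linear combination of vectors $F(d)$ with $d\in\mathcal H$ and $\operatorname{Var}d=\tau^2$.
- A vector has *spectral type* if it equals $\sum_iB_ig_i+B'\zeta$, where the matrices are deterministic, diagonal and bounded, and $\operatorname{tr}B_i=0$.

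We maintain two properties.

(a) Each $\alpha_i$ has signal type and $U\alpha_i\approx g_i$. Each $\beta_j$ has spectral type and $U^\top\beta_j\approx h_j$.

(b) Let $\mathcal W=\operatorname{span}\{\alpha_i,U^\top\beta_j\}$. Let $\mathcal F$ be generated by $z$ and all the $g_i$, $h_j$, $U\alpha_i$ and $U^\top\beta_j$. Given $\mathcal F$, the matrix $U$ is uniform among the orthogonal matrices with the same restriction to $\mathcal W$.

Initially $k=l=0$, and $h_0$ is independent of $(U,z)$. Let $\Pi$ denote the projection onto $\mathcal W$, and put $\Pi^\perp=I-\Pi$.

**Lemma 2.** *If $a$ has signal type, then after passing to a subsequence and adding at most one vector $\alpha$, properties (a) and (b) still hold and $Ua\approx b$ for some $b\in\mathcal G$. Likewise, if $a$ has spectral type, then after adding at most one vector $\beta$ we have $U^\top a\approx d$ for some $d\in\mathcal H$.*

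*Proof.* Inner products among vectors of signal type and elements of $\mathcal H$ have mean $O(p)$ and variance $O(p)$, by the Gaussian Poincaré inequality. The same holds among vectors of spectral type and elements of $\mathcal G$. Indeed, those inner products are quadratic forms of bounded operator norm in $O(p)$ independent variables with bounded fourth moments. Thus each of these inner products is within $o_P(p)$ of its mean.

For $d\in\mathcal H$ of variance $\tau^2$, Stein's identity gives
$$\mathbb E\langle F(d),h_j\rangle=\operatorname{Cov}(d,h_j)\,\mathbb E\operatorname{div}F(d)=0 .$$
So a vector of signal type has inner product $o_P(p)$ with each $h_j$. The trace condition gives the same conclusion for a vector of spectral type and each $g_i$. Together with (a), this shows that the vectors $\alpha_i/\sqrt p$ and $U^\top\beta_j/\sqrt p$ are asymptotically orthonormal.

Let $a$ have signal type. Along a subsequence, $\langle a,\alpha_i\rangle/p\to c_i$ and $\|a-\sum_ic_i\alpha_i\|/\sqrt p\to\rho$ in probability, with deterministic limits. If $\rho=0$, take $b=\sum_ic_ig_i$.

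Otherwise put $\alpha_{k+1}=(a-\sum_ic_i\alpha_i)/\rho$. Then $\Pi\alpha_{k+1}\approx0$. By (b), given $\mathcal F$, the direction of $U\Pi^\perp\alpha_{k+1}$ is uniform in $(U\mathcal W)^\perp$; if this vector vanishes, choose an independent uniform direction. Multiply the direction by an independent $\chi$ variable with $p-\dim\mathcal W$ degrees of freedom, and add an independent standard Gaussian vector of $U\mathcal W$.

The result is a vector $g_{k+1}\sim\mathcal N(0,I_p)$, independent of $\mathcal F$, with $U\alpha_{k+1}\approx g_{k+1}$. We have conditioned only on the image of one more $\mathcal F$-measurable vector and on independent randomness, so (b) persists. Take $b=\sum_ic_ig_i+\rho g_{k+1}$.

The second claim is proved in the same way, with $U^\top$ and $U\mathcal W$ in place of $U$ and $\mathcal W$. ∎

#### 4.2.4 An approximate solution

Fix an integer $t\ge1$ and put $\delta=2^{-t/2}$. The constants $c,C$ do not depend on $t$.

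Start from $d_0=\tau h_0$. For $s=0,\dots,t$, use Lemma 2 to find
$$b_s\in\mathcal G\ \text{ with }\ b_s\approx UF(d_s),\qquad d_{s+1}\in\mathcal H\ \text{ with }\ d_{s+1}\approx U^\top L(b_s).$$
By Lemma 1, $\operatorname{Var}b_s=v+o(1)$ and $\operatorname{Var}d_{s+1}=\tau^2+o(1)$. We rescale $d_{s+1}$ to have variance exactly $\tau^2$, so that the construction can continue.

Since $U$ preserves norms, (13) gives
$$\operatorname{Var}(d_{s+1}-d_s)=\frac{\operatorname{tr}B^2}{p}\|F(d_s)-F(d_{s-1})\|_{\mathcal L_2}^2+o(1)\le\frac12\operatorname{Var}(d_s-d_{s-1})+o(1).$$
Put $d=d_t$ and $a=F(d)$. Then w.h.p.
$$\|U^\top L(Ua)-d\|\le C\delta\sqrt p.\tag{14}$$

Define
$$u=(1-m)d-ma,\qquad r=x+d,\qquad x^\circ=x+u=r-\frac mJT(r),\qquad\lambda^\circ=\lambda[r].$$
By (12), $m/J\le\tau$. Proposition 1(i) and (10) then show that $\lambda^\circ$ is a subgradient of $\|\cdot\|_\lambda$ at $x^\circ$. Also,
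$$\tfrac1p\|x^\circ-x\|^2=(1-m)^2\tau^2+m^2v+o_P(1)=R+o_P(1).\tag{15}$$
In particular, $\|x^\circ\|\le C\sqrt p$ w.h.p.

The definition of $L$ gives
$$(1-m)(G+\kappa)\big(U^\top L(Ua)-d\big)=A^\top z-Gu-\kappa(a+u).$$
Here $A^\top z-Gu=A^\top(y-Ax^\circ)$. By (12) and (11), $\kappa(a+u)=\gamma T(r)\approx\hat\gamma\lambda^\circ$. Hence (14) shows that w.h.p.
$$\xi:=A^\top(y-Ax^\circ)-\hat\gamma\lambda^\circ\quad\text{satisfies}\quad\|\xi\|\le C\delta\sqrt p.\tag{16}$$

For the next step we also apply Lemma 2 to $\zeta$ and to each $(D-\bar s)g_i$. This gives $h^z,h^i\in\mathcal H$ of variance at most $C$ such that
$$A^\top z\approx h^z,\qquad(G-\bar s)\alpha_i\approx h^i,\qquad\operatorname{Cov}(h^z,d)=\sigma^2+o(1).\tag{17}$$
The last relation holds because $\langle\zeta,L(b_{t-1})\rangle/p=\sigma^2+o_P(1)$. At this point $\dim\mathcal W\le3t+4$.

#### 4.2.5 Stability of the minimizer

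Let $\mathcal B(b)=\|b\|_\lambda-\langle\lambda^\circ,b\rangle\ge0$. The objective in (2) at $x^\circ+\Delta$, minus its value at $x^\circ$, equals
$$\tfrac12\|A\Delta\|^2-\langle\xi,\Delta\rangle+\hat\gamma\,\mathcal B(x^\circ+\Delta).$$
Fix $\varrho\in(0,1)$, and suppose that some minimizer is at distance at least $\varrho\sqrt p$ from $x^\circ$. By convexity, the difference above is non-positive for some $\Delta$ with $\|\Delta\|=\varrho\sqrt p$. By (16), w.h.p. any such $\Delta$ satisfies
$$\|A\Delta\|^2\le C_0\delta p,\qquad\Delta\in\mathcal K:=\{\Delta:\|\Delta\|\le\sqrt p,\ \mathcal B(x^\circ+\Delta)\le C_0\delta p\},\tag{18}$$
where $C_0$ depends only on $K$. The random set $\mathcal K$ depends only on $d$.

**Lemma 3.** *Let $g\sim\mathcal N(0,I_p)$ be independent of $d$. Then w.h.p. both $\sup_{\Delta\in\mathcal K}|\langle g,\Delta\rangle|$ and its conditional expectation given $d$ are at most $C\sqrt\delta\,p$.*

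*Proof.* Put $s=\sqrt\delta$ and $E_\pm=\big\||\lambda^\circ\pm sg|_\downarrow-\sqrt{1+s^2}\,\lambda\big\|$. The vectors $(T(r)\pm sg)/\sqrt{1+s^2}$ satisfy the hypothesis of Lemma 4. Together with (11), this gives $\mathbb EE_\pm^2\le9V_\lambda=o(p)$.

By the rearrangement inequality, every $b$ satisfies
$$\langle\lambda^\circ\pm sg,b\rangle\le\sqrt{1+s^2}\,\|b\|_\lambda+E_\pm\|b\| .$$
Therefore
$$|\langle g,b\rangle|\le\frac{\mathcal B(b)}s+\frac s2\|\lambda\|\,\|b\|+\frac{E_++E_-}{s}\|b\| .$$
Take $b=x^\circ+\Delta$, and note that $\|\lambda\|\le\sqrt p+\sqrt{V_\lambda}$. On the event $\|x^\circ\|\le C\sqrt p$ we obtain
$$\sup_{\Delta\in\mathcal K}|\langle g,\Delta\rangle|\le C\sqrt\delta\,p+|\langle g,x^\circ\rangle|+C\sqrt{p/\delta}\,(E_++E_-).$$
The last two terms have expectation $o(p)$. Both claims follow from Markov's inequality. ∎

We now show that w.h.p. every $\Delta$ satisfying (18) is short. All bounds below hold w.h.p., simultaneously for all such $\Delta$.

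*The component in $\mathcal W$.* By (17) and (18),
$$|\langle h^z,\Delta\rangle|\le\|z\|\,\|A\Delta\|+o_P(p)\le C\sqrt\delta\,p .$$
Any $h'\in\mathcal H$ of variance at most $C$ can be written as $h'=c'h^z+h''$, where $c'=\operatorname{Cov}(h',d)/\operatorname{Cov}(h^z,d)$. By (17), $|c'|\le C$. The Gaussian vector $h''$ is independent of $d$ and has variance at most $C$. Lemma 3 then gives $|\langle h',\Delta\rangle|\le C\sqrt\delta\,p$.

This applies to each $h_j$ and each $h^i$. Using (17) again,
$$\bar s\,|\langle\alpha_i,\Delta\rangle|\le\|A\alpha_i\|\,\|A\Delta\|+|\langle h^i,\Delta\rangle|+o_P(p)\le C\sqrt\delta\,p .$$
After division by $\sqrt p$, the vectors $\alpha_i$ and $U^\top\beta_j\approx h_j$ form an asymptotically orthonormal basis of $\mathcal W$. Hence
$$\|\Pi\Delta\|\le C\sqrt{t\delta p}.\tag{19}$$

*The component in $\mathcal W^\perp$.* By Lemma 3 and Sudakov's inequality (R5), $\mathcal K$ has a $\delta^{1/4}\sqrt p$-net with at most $\exp(C\sqrt\delta\,p)$ points. The net can be chosen as a function of $d$.

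Condition on $\mathcal F$ and fix a point $\Delta'$ of the net. By (b), the direction of $U\Pi^\perp\Delta'$ is uniform in a subspace of codimension at most $3t+4$. For a uniform unit vector $w$ in that subspace, $\mathbb E\|A_0w\|^2\ge\bar s-o(1)$. Concentration on the sphere (R5) shows that
$$\|A\Pi^\perp\Delta'\|\ge c\|\Pi^\perp\Delta'\|$$
except with probability $2e^{-cp}$. If $t$ is large enough, a union bound gives this inequality at all points of the net.

Approximating $\Delta$ by a point of the net, and using (18) and (19), we conclude that
$$\|\Delta\|\le C\big(\|A\Delta\|+\|\Pi\Delta\|+\delta^{1/4}\sqrt p\big)\le C\big(\sqrt{t\delta}+\delta^{1/4}\big)\sqrt p .$$
Choose $t$, depending only on $\varrho$ and $K$, so that the right side is less than $\varrho\sqrt p$. Then w.h.p. every minimizer lies within $\varrho\sqrt p$ of $x^\circ$. Since $\varrho$ is arbitrary, (15) proves Theorem 2. ∎

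### 4.3 Proofs of Theorem 3 and Corollary 1

We first verify (6). In the notation of Section 4.2.2,
$$U\hat x_R(\kappa)=(D+\kappa)^{-1}(DUx+\zeta).$$
The vector $Ux$ is uniform on a sphere, so $Ux\approx\sqrt{v_0}\,g$ for a standard Gaussian vector $g$ independent of $z$. The two squared norms in (6) are thus, up to $o_P(p)$, quadratic forms with the stated means and variance $O(p)$.

*Proof of Theorem 3.* Let $\gamma_0=\Gamma(v_0,\kappa_0)$, so that $\hat\gamma=\gamma_0+o_P(1)$. The function $\Gamma$ is continuous and strictly increasing in each argument. Also,
$$\Psi(\kappa):=\Gamma(\sigma^2/\kappa,\kappa)^2=\sigma^2\,\mathbb E_S\frac{\kappa S}{S+\kappa}$$
is increasing in $\kappa$. By Jensen's inequality and the bound $S\le K$,
$$\gamma_0^2\le\Psi(\kappa_0)\le\sigma^2\bar s\,\frac{\kappa_0}{\bar s+\kappa_0},\qquad\Gamma(v,\kappa)^2\ge\sigma^2\bar s\Big(\frac{\kappa}{K+\kappa}\Big)^2 .$$
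Hence, for each $v\in[0,v_0]$, there is a unique $\kappa(v)\in[\kappa_0,C]$ with $\Gamma(v,\kappa(v))=\gamma_0$. It depends continuously on $v$. Moreover $v\kappa(v)\le\sigma^2$, since otherwise $\gamma_0^2>\Psi(\kappa(v))\ge\Psi(\kappa_0)$.

By Proposition 1, the map $v\mapsto P(\tau(v,\kappa(v)))$ is continuous from $[0,v_0]$ to itself. Let $v$ be a fixed point, and write $\kappa=\kappa(v)$ and $\tau=\tau(v,\kappa)\le C$. Theorem 2 applies with a larger $K$, so the MSE of SLOPE is $R(v,\kappa)+o_P(1)$.

Since $\kappa\ge\kappa_0$ and $\kappa v\le\sigma^2$, equation (7) and Proposition 1(ii) give
$$R(v,\kappa)\le R(v,\kappa_0)=R(v_0,\kappa_0)-(v_0-v)\,\mathbb E_S\frac{\kappa_0^2}{(S+\kappa_0)^2}\le R(v_0,\kappa_0)-m(\kappa_0)^2\,\omega(\tau).$$
Gaussian convolution does not increase $W_2$, so $\omega$ is non-increasing. With (6), this proves (9). It also shows that $\omega(0)\to0$ implies $\omega(C)\to0$.

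Conversely, suppose that $\omega(C)\to0$. Pass to a subsequence along which $v_0\to v_\infty$ and the law of $X$ converges weakly. Then the law of $X+CZ$ tends to $\mathcal N(0,v_\infty+C^2)$. By characteristic functions, the weak limit of $X$ is $\mathcal N(0,v_\infty)$. The second moments converge as well, so the convergence holds in $W_2$. Thus $\omega(0)\to0$. ∎

*Proof of Corollary 1.* Write $M=M(\epsilon)$, and take $\kappa=\bar s/M-\|A\|^2$ and $\bar v=\sigma^2/\kappa$. Then $\kappa$ is bounded above and away from zero, and $m=m(\kappa)$ satisfies
$$1-m\ge\frac{\bar s}{\|A\|^2+\kappa}=M .$$
By Proposition 1(iii), $P(\tau)\le\tau^2(1-m)/m$ for every $\tau$. For $v\le\bar v$ we have
$$\tau(v,\kappa)^2\le\tau(\bar v,\kappa)^2=\frac{m\bar v}{1-m}.$$
So $v\mapsto P(\tau(v,\kappa))$ maps $[0,\bar v]$ continuously to itself and has a fixed point $v$. Apply Theorem 2 with $\gamma=\Gamma(v,\kappa)$, and note that $R(v,\kappa)\le R(\bar v,\kappa)=m\bar v\le\bar v$. ∎

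### 4.4 Proof of Theorem 4

For an integrable random variable $\Lambda\ge0$, let $Q_\Lambda$ be its decreasing quantile function on $(0,1)$. Put $H_\Lambda(u)=\int_0^uQ_\Lambda$ and $N=H_{|Z|}$.

***Part (i).*** Put $\kappa=\sigma^2/v$, $\hat x_R=\hat x_R(\kappa)$ and $\Delta=\hat x-\hat x_R$. Given $(A,y)$, the vector $x-\hat x_R$ is centered Gaussian with covariance at most $vI$. Hence
$$\|\hat x-x\|^2-\|\hat x_R-x\|^2=\|\Delta\|^2+O_P(1)\|\Delta\|,$$
and the hypothesis gives $\hat x\approx\hat x_R$. The vector $w=A^\top(y-A\hat x)$ is a subgradient of $\hat\gamma\|\cdot\|_\lambda$ at $\hat x$, and $w\approx A^\top(y-A\hat x_R)=\kappa\hat x_R$.

The law of $\hat x_R$ is rotationally invariant, and its norm is given by (6). Along subsequences, the empirical laws of $\hat x$ and $w$ therefore converge in $W_2$, in probability, to non-degenerate centered Gaussians. Lemma 6(b) yields
$$\frac1{\|\lambda\|_1}\sum_{i\le up}\lambda_i\to\frac{N(u)}{N(1)},\qquad0\le u\le1 .$$
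The linear interpolations of the left side are concave, so their derivatives converge almost everywhere. These derivatives are probability densities, and Scheffé's lemma gives convergence in $L^1$. The weights $\lambda^*$ have the same limit, which proves (i).

***Part (ii).*** Suppose that the displayed inequality fails for every $(\pi,\sigma)$. We will see that low noise forces a shape on the weights which is too poor in large noise.

Let $\psi(s)=\operatorname{sign}(s)|s|^{q-1}$. Recall that the excess of a risk over the Bayes risk is the squared $\mathcal L_2$ distance to the posterior mean.

*Step 1: low noise.* Let $X$ have density proportional to $\exp(-|s|^q/q)$, and let $Y=X+\sigma Z$. Integration by parts gives
$$\mathbb E[X\mid Y]=Y-\sigma^2\,\mathbb E[\psi(X)\mid Y].$$
The bridge estimate $b$ with penalty $\sigma^2|b|^q/q$ solves $b=Y-\sigma^2\psi(b)$, and $|b|\le|Y|$. As $\sigma\to0$, dominated convergence gives $\psi(b)\to\psi(X)$ in $L^2$. Since $b$ is a function of $Y$, we also have $\mathbb E[\psi(X)\mid Y]\to\psi(X)$ in $L^2$. So the excess risk of bridge is $o(\sigma^4)$.

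By our supposition and a diagonal argument, there are $\sigma_p\to0$ and tuning parameters for which SLOPE has excess risk $o(\sigma_p^4)$. Then $(y-\hat x)/\sigma_p^2\approx\psi(x)$ and $\hat x\approx x$. The first vector is a subgradient of a multiple of $\|\cdot\|_\lambda$ at $\hat x$. By Lemma 6(b), after rescaling $\lambda$,
$$\frac1p\sum_{i\le up}\lambda_i\to H(u):=H_\Lambda(u)\quad\text{uniformly on }[0,1],\qquad\Lambda=|X|^{q-1}.\tag{20}$$

*Step 2: the ratio $H/N$.* We claim that $H/N$ is strictly increasing on $(0,1]$ if $q<2$, and strictly decreasing if $q>2$.

Let $q'=q/(q-1)$. The density of $\Lambda$ is proportional to $s^{q'-2}\exp(-s^{q'}/q)$. For $a>0$, consider the logarithm of its ratio to the density of $a|Z|$. The derivative of this logarithm, divided by $s$, is
$$(q'-2)s^{-2}+a^{-2}-(q'/q)s^{q'-2},$$
which is strictly monotone. By Rolle's theorem, the two densities agree at no more than two points. The two distribution functions agree at $0$ and at $\infty$, so they agree at no more than one point of $(0,\infty)$.

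Thus the continuous function $Q_\Lambda/Q_{|Z|}$ is injective, and hence strictly monotone. As $u\to0$ it has order $(\log(1/u))^{1/q'-1/2}$, which determines the direction. The ratio $H/N$ of the integrals inherits the strict monotonicity.

*Step 3: large noise.* Now let $\pi=\mathcal N(0,v)$ and $\sigma^2=1-v$. Then $y\sim\mathcal N(0,I_p)$, and the posterior mean is $vy$.

For $a>0$, the bridge estimate solving $b+(av)^{1-q}\psi(b)=Y$ satisfies $|b|/v\le a|Y|^{1/(q-1)}$. Hence $b/v\to a\psi^{-1}(Y)$ in $L^2$ as $v\to0$. Optimizing over $a$, the excess risk of bridge is at most $v^2(1-\rho_q^2+o(1))$, where $\rho_q>0$ is the correlation of $Z$ and $\psi^{-1}(Z)$.

If $q>2$, then $\rho_q^2>2/\pi$. To see this, let $\varphi(s)=\log\mathbb E|Z|^s$, which is strictly convex. The function $2\varphi(1+s)-\varphi(2s)$ is then strictly increasing on $[0,1]$. It equals $\log(2/\pi)$ at $s=0$ and $\log\rho_q^2$ at $s=1/(q-1)$.

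A second diagonal argument gives $v_p\to0$ and $\gamma_p>0$ such that the vector $b=\eta(y;\gamma_p)/v_p$ satisfies
$$\limsup_p\|b-y\|_{\mathcal L_2}^2\le1-\rho_q^2.\tag{21}$$
The vector $w=y-v_pb\approx y$ is a subgradient of $\gamma_p\|\cdot\|_\lambda$ at $b$. Thus $p^{-1}\sum_{i\le up}|w|_{(i)}\to N(u)$ uniformly, in probability. Pass to a subsequence with $\gamma_p\to\gamma\in[0,\infty]$.

Lemma 6(a) and (20) give $\gamma H\ge N$ on $(0,1]$. By Step 2, this inequality is strict on $(0,1]$ if $q<2$, and on $(0,1)$ if $q>2$. Fix $u_0\in(0,1/2)$ and apply the equality condition in Lemma 6(a). W.h.p. the following holds.

- If $q<2$, then $|b|_{(j)}=0$ for all $j\ge u_0p$.
- If $q>2$, then $|b|_{(j)}$ is constant over $u_0p\le j\le(1-u_0)p$.

Now use $\|b-y\|\ge\||b|_\downarrow-|y|_\downarrow\|$, and let $p\to\infty$ and then $u_0\to0$. The lower limit of $\|b-y\|^2_{\mathcal L_2}$ is at least $1$ in the first case, and at least $\operatorname{Var}|Z|=1-2/\pi$ in the second. Both contradict (21). ∎

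### 4.5 Basic properties of the sorted $\ell_1$ norm

**Lemma 4.** *Let $\xi_1,\dots,\xi_p$ be independent, and suppose that the average of the laws of the $|\xi_i|$ is the law of $|Z|$. Then $\mathbb E\||\xi|_\downarrow-\lambda\|^2\le V_\lambda$.*

*Proof.* The left side equals $p-2\,\mathbb E\|\xi\|_\lambda+\|\lambda\|^2$. It therefore suffices to show that $\mathbb E\|\xi\|_\lambda\ge\mathbb E\|h\|_\lambda$. We have
$$\|\xi\|_\lambda=\int_0^\infty\sum_{i\le n(s)}\lambda_i\,ds,\qquad n(s)=\#\{i:|\xi_i|>s\}.$$
The map $j\mapsto\sum_{i\le j}\lambda_i$ is concave. The count $n(s)$ is a sum of independent Bernoulli variables, and it has the same mean as the corresponding binomial count for $h$. The claim follows from (R1). ∎

**Lemma 5.** *For $p\ge3$, $V_{\lambda^*}\le C\log\log p$, where $C$ is an absolute constant.*

*Proof.* Let $Q(u)=\Phi^{-1}(1-u/2)$, and let $\mu_p$ be the empirical law of $h$. The triangle inequality for $W_2$ gives
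$$V_{\lambda^*}\le2p\,\mathbb EW_2^2(\mu_p,\mathcal N(0,1))+2p\int_0^1\big(Q(u)-Q(\lceil pu\rceil/p)\big)^2du .$$
The first term is $O(\log\log p)$ by (R2). The bound $1-\Phi(s)\le\sqrt{\pi/2}\,\phi(s)$ for $s\ge0$ gives $|Q'(u)|\le C/u$. So the second term is at most $C\int_0^\infty\log^2(\lceil s\rceil/s)\,ds<\infty$. ∎

**Lemma 6.** *Let $w$ be a subgradient of $\gamma\|\cdot\|_\lambda$ at $b$, and put $|b|_{(p+1)}=0$.*

*(a) For every $j$, $\sum_{i\le j}|w|_{(i)}\le\gamma\sum_{i\le j}\lambda_i$. Equality holds whenever $|b|_{(j)}>|b|_{(j+1)}$.*

*(b) Let $\lambda$ be deterministic, while $b$, $w$ and $\gamma$ may be random. Suppose that the empirical laws of $|b|$ and $|w|$ converge in $W_2$, in probability, to an atomless law and to the law of some $\Lambda\not\equiv0$, respectively. Then, uniformly in $u\in[0,1]$,*
$$\frac1{\|\lambda\|_1}\sum_{i\le up}\lambda_i\to\frac{H_\Lambda(u)}{H_\Lambda(1)} .$$

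*Proof.* ***Part (a).*** We have $\langle w,b'\rangle\le\gamma\|b'\|_\lambda$ for all $b'$, with equality at $b'=b$. Taking $b'$ with entries in $\{0,\pm1\}$ gives the inequalities. By rearrangement and summation by parts,
$$0\ge\langle\gamma\lambda-|w|_\downarrow,|b|_\downarrow\rangle=\sum_j\Big(\gamma\sum_{i\le j}\lambda_i-\sum_{i\le j}|w|_{(i)}\Big)\big(|b|_{(j)}-|b|_{(j+1)}\big).$$
Every term is non-negative, so every term vanishes.

***Part (b).*** The limit law of $|b|$ has no atoms, so the largest group of tied magnitudes has $o_P(p)$ elements. Thus the indices at which equality holds in (a) have gaps of size $o_P(p)$. Also, $p^{-1}\sum_{i\le up}|w|_{(i)}\to H_\Lambda(u)$ uniformly, in probability.

By monotonicity, $p^{-1}\gamma\sum_{i\le up}\lambda_i\to H_\Lambda(u)$ in probability for each $u<1$. The same holds at $u=1$, because $j^{-1}\sum_{i\le j}\lambda_i$ is non-increasing in $j$. Dividing gives pointwise convergence of the deterministic ratios. The convergence is uniform since they are monotone in $u$ and the limit is continuous. ∎

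### 4.6 Reference materials

**(R1)** (Hoeffding [13, Theorem 3]) Let $\Sigma$ be a sum of $p$ independent Bernoulli variables, and let $\Sigma'$ be binomial with $p$ trials and the same mean. Then $\mathbb E\varphi(\Sigma)\ge\mathbb E\varphi(\Sigma')$ for every concave $\varphi$.

**(R2)** (Bobkov and Ledoux [4, Corollary 6.14]) The empirical law $\mu_p$ of $p\ge3$ independent standard normal variables satisfies $\mathbb EW_2^2(\mu_p,\mathcal N(0,1))\le C(\log\log p)/p$.

**(R3)** (Talagrand [20]) Every law $\mu$ on $\mathbb R$ satisfies $W_2^2(\mu,\mathcal N(0,1))\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,1))$.

**(R4)** If $(\xi,\xi')$ is a centered Gaussian pair with equal variances and $\varphi$ is Lipschitz, then
$$\mathbb E(\varphi(\xi)-\varphi(\xi'))^2\le\mathbb E\varphi'(\xi)^2\cdot\mathbb E(\xi-\xi')^2 .$$
This follows from the Hermite expansion of $\varphi$ and the inequality $1-\rho^k\le k(1-\rho)$ for $|\rho|\le1$.

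**(R5)** ([22, Sections 7.4 and 5.1]) A bounded set $\mathcal K\subset\mathbb R^p$ has an $\varepsilon$-net whose log-cardinality is at most $C(\mathbb E\sup_{\Delta\in\mathcal K}\langle h,\Delta\rangle)^2/\varepsilon^2$. If $w$ is uniform on the unit sphere of $\mathbb R^k$ and $\varphi$ is 1-Lipschitz, then $\mathbb P(|\varphi(w)-\mathbb E\varphi(w)|>s)\le2e^{-cks^2}$. Here $c$ and $C$ are absolute constants.
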